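# Working Paper: Finite-Sample Coverage of Dirichlet Process Credible Envelopes for Robust Regression with Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the Dirichlet process credible intervals for a least squares coefficient under all base distributions with a common prior mass $\alpha$. We prove that their envelope is a confidence interval at every sample size once $\alpha\ge Ck\log(1/u)$. Here $k$ is the number of regressors, $u\le1/2$ is the probability in each tail, and $C$ is an absolute constant. We assume that rows or clusters are sampled independently from one population, that the regressors lie in a known compact set, and that the assumed range of the outcome holds the largest fitted value plus the largest error. The mean may be nonlinear, the heteroskedasticity and within-cluster dependence are unrestricted, and the population design may be arbitrarily close to singular. For a fixed population, the envelope agrees to first order with the usual robust interval. When leverage is small, we also find the sharp threshold, which is two imaginary observations per regressor. A mass of $(2+\gamma)k+C_\gamma\log(1/u)$ then suffices, while with a mass of $(2-\gamma)k$ the coverage can tend to zero as $k$ grows.

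---

Least squares with robust standard errors has a Bayesian counterpart. One puts a Dirichlet prior on the population from which rows or clusters are drawn, and reports the posterior of the population least squares coefficient. Lewis (2022) shows that this posterior reproduces the heteroskedasticity-robust or cluster-robust covariance in large samples, according to what the sampling unit is.

His motivating concern is that a 95% credible interval should contain the truth 95% of the time. A limit theorem addresses that concern only in part. In his simulations with $n=100$, the credible intervals cover about 91% of the time, which is worse than the frequentist intervals they approximate. Moreover, the sample size at which the limit becomes accurate depends on the unknown design. For any $n$, there are populations in which a regressor is nearly collinear with the others, or is nonzero in only a handful of sampled clusters.

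Lewis also points out that his model, unlike a bootstrap, reserves probability for values that have not been observed. The prior acts as $\alpha$ imaginary observations drawn from a base distribution $F$. We show that this feature yields a finite-sample guarantee. Fix $\alpha$, and let $I_n$ be the smallest closed interval that contains the equal-tailed $1-2u$ credible interval for a contrast $c^\top\beta$ under every $F$.

Our results can be summarized as follows. For independent and identically distributed sampling units that satisfy the boundedness conditions of Assumption A below,

$$
\alpha\ge Ck\log(1/u)\quad\Longrightarrow\quad \mathbb P\big(c^\top\beta^*\in I_n\big)\ge1-2u\quad\text{for every }n\ge1. \tag{1}
$$

This is Theorem 1. The constant does not depend on $n$, the cluster sizes, the bounds on the data, or the eigenvalues of the design. The posterior quantiles are used at their nominal levels. Theorem 3 shows that, for a fixed population, the endpoints of $I_n$ differ from those of the usual robust interval by $o(n^{-1/2})$.

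The linear growth in $k$ is unavoidable, and for designs of small leverage we determine its coefficient. A mass slightly above $2k$ suffices for large $k$ (Theorem 2), and a mass slightly below $2k$ can fail completely (Theorem 4). The factor 2 arises because the control variables are fitted to two sources of noise: the sample, and the random posterior weights.

Our nearest precedent is the theorem of Vlassis and Thomas (2026), conjectured by Gaffke (2005), that one imaginary observation suffices for a single bounded mean. We use that theorem in our proof. A mean is linear in the population distribution. A regression coefficient is not, and its derivatives are unbounded near singular designs. A Taylor expansion would therefore give a prior mass that depends on the unknown design. Our contribution is to remove that dependence and to find the price of each regressor.

### 0.1 Notation and Aims

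#### 0.1.1 Rows, clusters and the estimand

An observation is $z=(y,X)$, where $X$ is an $N\times k$ matrix and $y\in\mathbb R^N$. A row has $N=1$. For clusters, $N$ may vary up to some finite maximum. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\mu[f]$ for $\int f\,d\mu$.

The analyst specifies a compact set $\mathcal X$ of possible regressor matrices and a number $R>0$. The sample space is

$$\mathcal S=\{(y,X):X\in\mathcal X,\ |y|\le R\}.$$

For a finite measure $\mu$ on $\mathcal S$ with $\mu[X^\top X]$ nonsingular, put

$$\beta(\mu)=\mu[X^\top X]^{-1}\mu[X^\top y].$$

The data $\mathbf z=(z_1,\dots,z_n)$ are independent draws from a distribution $P^*$ on $\mathcal S$, with expectation $\mathbb E^*$. We write $\Sigma=\mathbb E^*[X^\top X]$, $\beta^*=\beta(P^*)$ and $\epsilon=y-X\beta^*$. Thus $\mathbb E^*[X^\top\epsilon]=0$. The target is $c^\top\beta^*$ for a fixed $c\ne0$.

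#### 0.1.2 The populations we allow

**Assumption A.** The matrix $\Sigma$ is nonsingular, and under $P^*$,
$$\operatorname{ess\,sup}|X\beta^*|+\operatorname{ess\,sup}|\epsilon|\le R.$$

The conditional mean need not be linear. If it is linear and $|y|\le R_0$ almost surely, the inequality holds automatically with $R=3R_0$.

One of our results also uses the *maximal leverage*

$$h=\operatorname{ess\,sup}\ \operatorname{tr}\big(X(n\Sigma)^{-1}X^\top\big).$$

The trace has expectation $k/n$, so $h\ge k/n$.

#### 0.1.3 What we ask of an interval

Let $\hat\beta$ be the least squares estimator, with residuals $\hat\epsilon_i$, and let

$$\hat{\mathbb V}_n=\Big(\sum_iX_i^\top X_i\Big)^{-1}\Big(\sum_iX_i^\top\hat\epsilon_i\hat\epsilon_i^\top X_i\Big)\Big(\sum_iX_i^\top X_i\Big)^{-1}.$$

This is the estimator of White (1980) for rows and of Liang and Zeger (1986) for clusters. We want at least nominal coverage for every $n$ and every population satisfying Assumption A. We also want first-order agreement with the interval based on $\hat{\mathbb V}_n$.

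The symbols $\mathbb P$ and $\mathbb E$ refer to the joint law of the data and all posterior weights. Probabilities of events defined through all priors at once may be read as outer probabilities of noncoverage. The letter $C$ denotes an absolute constant that may change from line to line, and a subscript indicates what a constant may depend on.

## 1 Review of finite-sample guarantees

### 1.1 A single prior

The large-sample connection between Dirichlet posteriors and robust inference goes back to Rubin (1981) and Lo (1987). It was developed for regression by Chamberlain and Imbens (2003), Lancaster (2006), Szpiro et al. (2010), Karabatsos (2016) and Lewis (2022).

No single Dirichlet process prior can satisfy (1). Take $k=1$ and $X\equiv1$. If $F\ne\delta_R$ and the population has $y\equiv R$, the posterior of $\beta$ lies strictly below $R$, and the credible interval always misses. If $F=\delta_R$, the same happens when $y\equiv-R$. We therefore let $F$ vary, as in the imprecise Dirichlet model of Walley (1996) and its extension by Benavoli et al. (2015). Hutter (2009) discusses credible intervals for such classes.

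### 1.2 A single mean

We use the following result in the form recorded by Ming et al. (2026, Theorem 2.1).

**Gaffke's inequality** (Vlassis and Thomas, 2026). *Let $\psi_1,\dots,\psi_n$ be independent, with $\psi_i\ge-1$ and mean zero. Let $g_0,\dots,g_n$ be independent standard exponential variables, independent of the $\psi_i$. Then*
$$K_0=\mathbb P\Big(\sum_{i=1}^ng_i\psi_i\le g_0\ \Big|\ \psi_1,\dots,\psi_n\Big)$$
*satisfies $\mathbb P(K_0\le x)\le x$ for all $x\in[0,1]$.*

This gives the coverage in (1) with $\alpha=1$ for a regression of rows on an intercept. Ming et al. (2026) prove that the resulting interval is asymptotically efficient.

### 1.3 Frequentist intervals for regression

Some restriction on tails is necessary (Bahadur and Savage, 1956). For a bounded mean, Romano and Wolf (2000) showed that finite-sample validity is compatible with first-order efficiency.

For regression, Gossner and Schlag (2013) give exact tests with bounded outcomes and fixed regressors. They assume a linear conditional mean and do not aim at the length of the robust interval. Derumigny et al. (2025) obtain finite-sample validity and asymptotic exactness for least squares coefficients. They allow unbounded data, but need known bounds on fourth moments and on the smallest eigenvalue of $\Sigma$.

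We know of no earlier published finite-sample coverage theorem for the Dirichlet posterior of a coefficient in a general multiple regression.

## 2 The model: Dirichlet process priors with a common mass

### 2.1 Priors and posterior distribution

Let $\mathcal F$ be the set of distributions $F$ on $\mathcal S$ with $F[X^\top X]$ nonsingular. For $F\in\mathcal F$, give the population a Dirichlet process prior with parameter $\alpha F$ (Ferguson, 1973). This is the limit of Lewis's finite model as the number of population values grows.

The posterior of the population is the law of the normalization of

$$\mu=\sum_{i=1}^ng_i\delta_{z_i}+\nu. \tag{2}$$

Here the $g_i$ are independent standard exponentials, and $\nu$ is an independent gamma random measure with shape $\alpha F$. Its total mass $G=\nu(\mathcal S)$ has the $\mathrm{Gamma}(\alpha,1)$ law for every $F$.

The atoms of $\nu$ form an infinite sample from $F$, so $\mu[X^\top X]$ is almost surely nonsingular. Normalization does not change $\beta(\mu)$. The posterior of the coefficient vector is therefore the law of $\beta(\mu)$ given $\mathbf z$, which we denote by $\Pi_F(\cdot\mid\mathbf z)$.

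### 2.2 The envelope interval

For $0<u\le1/2$, define

$$L_n(c)=\inf_{F\in\mathcal F}\ \inf\{t:\Pi_F(c^\top\beta\le t\mid\mathbf z)\ge u\},\qquad I_n=[L_n(c),\,-L_n(-c)].$$

A value is excluded from $I_n$ only if every prior in the class excludes it.

### 2.3 Computation

An interval containing $I_n$ can be simulated without optimizing over $F$. Suppose $\sum_iX_i^\top X_i$ is nonsingular. Put $\mu_g=\sum_ig_i\delta_{z_i}$, $A_g=\mu_g[X^\top X]$ and $\beta_g=\beta(\mu_g)$, and let

$$m_g=\max_{X\in\mathcal X}|XA_g^{-1}c|\cdot\Big(R+\max_{X\in\mathcal X}|X\beta_g|\Big).$$

For rows in a box, both maxima have closed forms.

**Lemma 1.** *For every finite measure $\nu$ on $\mathcal S$,*
$$|c^\top\beta(\mu_g+\nu)-c^\top\beta_g|\le\nu(\mathcal S)\,m_g.$$

*Proof.* Let $T:\mathbb R^k\to L^2(\nu)$ map $b$ to $Xb$, and let $\epsilon_g=y-X\beta_g$. Then
$$\beta(\mu_g+\nu)-\beta_g=(A_g+T^*T)^{-1}T^*\epsilon_g=A_g^{-1}T^*(I+TA_g^{-1}T^*)^{-1}\epsilon_g.$$
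The operator $(I+TA_g^{-1}T^*)^{-1}$ is a contraction. Multiply by $c^\top$ and apply the Cauchy–Schwarz inequality in $L^2(\nu)$. ∎

Let $I_n^+$ run from the lower $u$-quantile of $c^\top\beta_g-Gm_g$ to the upper $u$-quantile of $c^\top\beta_g+Gm_g$. The quantiles are conditional on $\mathbf z$ and follow the convention of Section 2.2. If the sample design is singular, put $I_n^+=\mathbb R$.

Lemma 1 gives $I_n\subset I_n^+$, so $I_n^+$ inherits every coverage guarantee below. Each draw requires one weighted least squares fit.

## 3 Coverage in finite samples

**Theorem 1 (arbitrary designs).** *There is an absolute constant $C$ with the following property. Let $n,k\ge1$, $0<u\le1/2$ and $\alpha\ge Ck\log(1/u)$. For every population satisfying Assumption A and every $c\neq0$,*

$$\mathbb P\big(L_n(c)>c^\top\beta^*\big)\le u,\qquad\text{and hence}\qquad\mathbb P\big(c^\top\beta^*\in I_n\big)\ge1-2u. \tag{3}$$

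**Theorem 2 (small leverage).** *For each $\gamma\in(0,1]$ there are constants $c_\gamma,C_\gamma>0$ with the following property. Let $0<u\le1/2$, and suppose that Assumption A holds and*

$$h\le\frac{c_\gamma}{\log^3(n/u)},\qquad\alpha\ge(2+\gamma)k+C_\gamma\log(1/u).$$

*Then (3) holds for every $c\neq0$.*

For each theorem it is enough to find one nonrandom $F\in\mathcal F$ such that

$$\mathbb P\big(\Pi_F(c^\top\beta\le c^\top\beta^*\mid\mathbf z)\le u\big)\le u. \tag{4}$$

Indeed, the event in (4) contains $\{L_n(c)>c^\top\beta^*\}$. This $F$ may depend on $P^*$, since the analyst never has to identify it. The argument has four steps.

1. Bound the nonlinear part of the coefficient, on the side that matters, by one explained sum of squares.
2. Choose $F$ so that most of its mass pulls the coefficient downward and the rest stabilizes the design.
3. Show that Gaffke's inequality survives a remainder whose pieces each ignore a fixed fraction of the sample.
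4. Split the explained sum of squares into such pieces and bound their moments.

Put $\bar\epsilon=\operatorname{ess\,sup}|\epsilon|$. If $\bar\epsilon=0$, then $F=P^*$ gives a posterior concentrated at $\beta^*$, and (4) holds. We assume from now on that $\bar\epsilon>0$. Let $\mathcal X^*\subset\mathcal X$ be the support of $X$ under $P^*$, which is compact.

### 3.1 A linear term and one explained sum of squares

Let $J$ be a $k\times(k-1)$ matrix whose columns span the orthogonal complement of $c$. Given $v$ with $c^\top v=1$, put $\bar p=\max_{X\in\mathcal X^*}|Xv|$. This is positive because $\Sigma$ is nonsingular. Define the following functions on $\mathcal S$:

$$W=XJ,\qquad p=\frac{Xv}{\bar p},\qquad q=\frac{y-X\beta^*}{\bar\epsilon},\qquad\psi=p^\top q,\qquad V=\frac{p-q}{2}.$$

Under $P^*$ we have $|\psi|\le1$, $|V|\le1$, $\mathbb E^*\psi=0$ and $\mathbb E^*[W^\top q]=0$.

For a measure $\mu$ with $\mu[X^\top X]$ nonsingular, put

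$$A=\mu[W^\top W],\qquad b=\mu[W^\top V],\qquad Q=b^\top A^{-1}b.$$

Thus $Q$ is the explained sum of squares in the regression of $V$ on the controls $W$. When $k=1$ there are no controls, and all terms involving $W$ are zero.

**Lemma 2.** *If $\mu[\psi]+Q\le0$, then $c^\top\beta(\mu)\le c^\top\beta^*$.*

*Proof.* Let a tilde denote the residual after projection on the columns of $W$ in $L^2(\mu)$. In the regression of $\epsilon$ on $(Xv,W)$, the coefficient of $Xv$ is $c^\top(\beta(\mu)-\beta^*)$. By the Frisch–Waugh–Lovell theorem, it has the sign of $\mu[\tilde p^\top\tilde q]$. With $U=(p+q)/2$,

$$\mu[\tilde p^\top\tilde q]=\mu[|\tilde U|^2]-\mu[|\tilde V|^2]\le\mu[|U|^2]-\mu[|V|^2]+Q=\mu[\psi]+Q.\qquad∎$$

### 3.2 A prior adapted to the population

It is natural to put the imaginary observations where the influence function is most negative. Such a point may have high leverage, however, and the controls can then absorb it. We avoid this by choosing $v$ and the imaginary observations together. The construction is a penalized form of the dual of Elfving's (1952) design problem.

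**Lemma 3.** *For every $\alpha_0>0$ there are a vector $v$ with $c^\top v=1$ and a finitely supported distribution $F_0$ on $\mathcal S$ with the following properties. On the support of $F_0$ we have $X\in\mathcal X^*$, $\psi=-1$ and $|V|=1$. Moreover,*

$$n\,\mathbb E^*[W^\top V]+\alpha_0F_0[W^\top V]=0. \tag{5}$$

*Proof.* Let $v$ minimize the strictly convex, coercive function

$$\frac n2\,v^\top\Sigma v+\alpha_0\max_{X\in\mathcal X^*}|Xv|^2$$

subject to $c^\top v=1$. By Danskin's theorem, the subdifferential of the maximum is the convex hull of the vectors $2X^\top Xv$ with $X\in\mathcal X^*$ and $|Xv|=\bar p$. So there is a finitely supported distribution $\xi$ on these $X$ such that

$$J^\top\big(n\Sigma v+2\alpha_0\,\xi[X^\top X]v\big)=0.$$

Dividing by $2\bar p$ gives $\frac n2\mathbb E^*[W^\top p]+\alpha_0\,\xi[W^\top p]=0$.

Let $F_0$ be the law of $(X\beta^*-\bar\epsilon p,\ X)$ when $X\sim\xi$. These points lie in $\mathcal S$ by Assumption A. At each of them $|p|=1$ and $q=-p$, so $\psi=-1$ and $V=p$. Since $\mathbb E^*[W^\top V]=\frac12\mathbb E^*[W^\top p]$, equation (5) follows. ∎

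The sample may also miss some directions of the design entirely. The next lemma supplies a small set of points that covers all directions. Its proof is the exchange argument of optimal design (Fedorov, 1972).

**Lemma 4.** *There are $X^{(1)},\dots,X^{(2k)}\in\mathcal X^*$ such that $M=\sum_lX^{(l)\top}X^{(l)}$ is nonsingular and $\operatorname{tr}(XM^{-1}X^\top)\le1$ for every $X\in\mathcal X^*$.*

*Proof.* Choose the $2k$ matrices, with repetition allowed, to maximize $\det M$. The maximum is positive because $\Sigma$ is nonsingular.

Add any $X\in\mathcal X^*$ to the list and put $M_+=M+X^\top X$. The traces $\operatorname{tr}(X'M_+^{-1}X'^\top)$ over the $2k+1$ members $X'$ sum to $k$, so one of them is at most $1/2$. Deleting that member leaves the determinant
$$\det M_+\cdot\det(I-X'M_+^{-1}X'^\top)\ge\tfrac12\det M_+.$$
By maximality, $\det M\ge\frac12\det M_+$. Therefore
$$1+\operatorname{tr}(XM^{-1}X^\top)\le\det(I+XM^{-1}X^\top)=\frac{\det M_+}{\det M}\le2.\qquad∎$$

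Put $W^{(l)}=X^{(l)}J$ and $A_0=J^\top MJ$. Since $JA_0^{-1}J^\top\preceq M^{-1}$,

$$\operatorname{tr}(WA_0^{-1}W^\top)\le1\quad\text{and}\quad W^\top W\preceq A_0\qquad\text{for all }X\in\mathcal X^*. \tag{6}$$

Let $z^{(l)}\in\mathcal S$ be the point with regressors $X^{(l)}$ and outcome $X^{(l)}\beta^*+\bar\epsilon p$. At this point $q=p$, so $V=0$ and $\psi\le1$. For a number $a>0$ to be chosen, our prior is

$$\alpha F=\alpha_0F_0+a\sum_{l=1}^{2k}\delta_{z^{(l)}},\qquad\alpha_0=\alpha-2ka. \tag{7}$$

This $F$ belongs to $\mathcal F$. In (2) we then have $\nu=\nu_0+\sum_l\Gamma_l\delta_{z^{(l)}}$. Here $\nu_0$ is a gamma measure with shape $\alpha_0F_0$ and total mass $G_0$, and the $\Gamma_l$ are independent $\mathrm{Gamma}(a,1)$ variables.

Introduce one more independent standard exponential $g_0$, write $\psi_i=\psi(z_i)$, and put

$$S=\sum_{i=1}^ng_i\psi_i-g_0,\qquad Y_*=g_0+\sum_l\Gamma_l+|G_0-\alpha_0|.$$

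Then $\mu[\psi]\le S+Y_*-\alpha_0$, so Lemma 2 gives

$$\Pi_F(c^\top\beta\le c^\top\beta^*\mid\mathbf z)\ \ge\ \mathbb P(S+Q+Y_*\le\alpha_0\mid\mathbf z). \tag{8}$$

Equation (5) says that $b$ has mean zero. For any partition of $\{1,\dots,n\}$ into blocks $N_1,N_2,\dots$, we can therefore write $b=b_0+b_1+b_2+\cdots$, where

$$b_0=(\nu_0-\alpha_0F_0)[W^\top V],\qquad b_j=\sum_{i\in N_j}\big(g_iW_i^\top V_i-\mathbb E^*[W^\top V]\big). \tag{9}$$

### 3.3 Gaffke's inequality survives a nonlinear remainder

A fixed number of imaginary observations may improve coverage by an amount of order only $n^{-1/2}$. We therefore cannot simply discard the event that $Q$ is large, because its probability does not vanish with $n$. We show instead that a large remainder matters only when the linear term is close to its threshold. This idea is familiar from normal approximation of nonlinear statistics (Chen and Shao, 2007). Here it is needed twice, for the posterior weights and for the sample.

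**Lemma 5.** *There is an absolute constant $c_0\in(0,10^{-3})$ with the following property. Let $0<u\le1/2$, $0<\delta\le1$, $\kappa=c_0\delta^2u^4$ and $s\ge\log(1/\kappa)$. Let $S$ be as above, with $|\psi|\le1$ and $\mathbb E^*\psi=0$. Let $\omega$ be independent of the data and of $g_0,\dots,g_n$.*

*Suppose that each of $\Delta_0,\dots,\Delta_3\ge0$ is a function of $\omega$, $g_0$ and the pairs $(z_i,g_i)$ with $i$ outside a fixed set $O_j$, where $O_j$ has at least $\lfloor\delta n\rfloor$ elements. Suppose also that*

$$\mathbb P(\Delta_j>0)+\mathbb E\Delta_j/s\le\kappa\qquad(j=0,\dots,3), \tag{10}$$

*and let $\mathcal E$ be an event with $\mathbb P(\mathcal E)\le\kappa/n$. Then*

$$K=\mathbb P\Big(S+\sum_j\Delta_j\le s,\ \mathcal E^c\ \Big|\ \mathbf z\Big)\qquad\text{satisfies}\qquad\mathbb P(K\le u)\le u.$$

*Proof.* Let $H(t)=\mathbb P(S\le t\mid\mathbf z)$, and put

$$\sigma^2=1+n\mathbb E^*\psi^2,\qquad\hat\sigma^2=1+\sum_i\psi_i^2,\qquad\eta=\min(1,s/\sigma).$$

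Since $s\ge1$, we have $\eta\ge1/\sigma$.

We use two standard facts (see Lovász and Vempala, 2007). A nonzero linear combination of independent exponentials has a log-concave density and a log-concave distribution function. A log-concave density on the line is bounded by the reciprocal of its standard deviation.

Put $D=H(s)-u$ and $d_0=u\eta/200$. Define

$$\pi_{\mathcal E}=\mathbb P(\mathcal E\mid\mathbf z),\qquad\pi_j=\mathbb P(s-4\Delta_j<S\le s\mid\mathbf z).$$

Then $H(s)-K\le\pi_{\mathcal E}+\sum_j\pi_j$. If $K\le u$, one of these five terms is at least $D/5$. Hence

$$\mathbb P(K\le u)\le\mathbb P(D\le d_0)+\mathbb P(5\pi_{\mathcal E}>d_0)+\sum_{j=0}^3\mathbb P(d_0<D\le5\pi_j). \tag{11}$$

We show that the first term is at most $u-u\eta/120+u\eta/1000$, and that each of the other five is at most $u\eta/1000$. This suffices, because $6/1000<1/120$.

*Step 1: the gain from the shift.* Given $\mathbf z$, the variable $S$ has variance $\hat\sigma^2$ and some mean $\hat m$. By Chebyshev's inequality, $H(\hat m-3\hat\sigma)\le1/9$ and $H(\hat m+3\hat\sigma)\ge8/9$. So $\log H$ rises by at least $\log(32/27)>1/6$ over an interval of length at most $6\hat\sigma$ that starts where $H=3/4$. By concavity,

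$$H(s)\le3/4\quad\Longrightarrow\quad H(0)\le H(s)\,e^{-s/(36\hat\sigma)}.$$

Put $v_n=\sigma^2-1$. Since $\mathbb E\exp(\sum_i\psi_i^2)\le\exp((e-1)v_n)$,

$$\mathbb P\Big(\sum_i\psi_i^2>3v_n+s^2\Big)\le e^{-v_n-s^2}\le\kappa\sigma^{-2}\le u\eta/1000.$$

Outside this event, $\hat\sigma\le2\max(\sigma,s)$, so $s/\hat\sigma\ge\eta/2$. If also $D\le d_0$, then

$$H(0)\le u(1+\eta/200)e^{-\eta/72}\le u(1-\eta/120).$$

Gaffke's inequality, applied to $K_0=H(0)$, gives the required bound on the first term of (11).

*Step 2: the exceptional event.* We have $\eta^2\ge\sigma^{-2}\ge1/(2n)$. By Markov's inequality,
$$\mathbb P(5\pi_{\mathcal E}>d_0)\le\frac{1000\kappa}{nu\eta}\le\frac{2000\kappa\eta}{u}.$$
This is at most $u\eta/1000$ when $c_0$ is small.

*Step 3: small variance.* Fix $j$, and put $\Lambda=C_0/(\delta u)$ for a large absolute constant $C_0$ chosen in Step 4. Suppose $\sigma\le\Lambda s$, so that $\eta\ge1/\Lambda$. Since $\mathbb E\pi_j\le\mathbb P(\Delta_j>0)\le\kappa$,

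$$\mathbb P(5\pi_j>d_0)\le\frac{1000\kappa}{u\eta}\le1000\,c_0C_0^2\,u\eta.$$

This is small enough if $c_0$ is chosen after $C_0$.

*Step 4: large variance.* Suppose $\sigma>\Lambda s$. Then $\eta=s/\sigma$ and $\sigma^{-2}\le\eta/\Lambda$. Also $n\ge\sigma^2-1\ge2/\delta$, so $\lfloor\delta n\rfloor\ge\delta n/2$ and

$$v_j':=\sum_{i\in O_j}\mathbb E\psi_i^2\ge\delta\sigma^2/4.$$

Let $\mathcal G$ be the event that
$$\sum_{i\in O_j}\psi_i^2\ge v_j'/2\qquad\text{and}\qquad|\hat\sigma^2-\sigma^2|\le\sigma^{3/2}.$$
The first sum has variance at most $v_j'$, and $\mathbb E(\hat\sigma^2-\sigma^2)^4\le4\sigma^4$. Therefore

$$\mathbb P(\mathcal G^c)\le\frac4{v_j'}+\frac4{\sigma^2}\le\frac{20}{\delta\sigma^2}\le\frac{20\,u\eta}{C_0}. \tag{12}$$

Condition on everything except the weights $g_i$ with $i\in O_j$. This fixes $\Delta_j$. On $\mathcal G$, the conditional density of $S$ is at most $(v_j'/2)^{-1/2}$. Hence, on $\mathcal G$,

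$$5\pi_j\le w:=\frac{60\,\mathbb E[\Delta_j\mid\mathbf z]}{\sqrt\delta\,\sigma}.$$

The variable $w$ depends only on the observations outside $O_j$. We claim that

$$\mathbb P\big(\mathcal G,\ 0<D\le w\ \big|\ z_i,\ i\notin O_j\big)\le\frac{C(w+1/\sigma)}{u\sqrt\delta}. \tag{13}$$

This is trivial if $w>u/4$, so assume $w\le u/4$. On $\mathcal G$ we have $|\hat\sigma-\sigma|\le\sqrt\sigma\le\sigma/2$. The Berry–Esseen theorem, applied to the weights, gives

$$|H(s)-\Phi(T)|\le C/\sigma\le u/4,\qquad T=\frac{s+1-\sum_i\psi_i}{\hat\sigma},$$

where the last inequality holds for large $C_0$.

If $0<D\le w$, then $\Phi(T)\in[u/2,3/4]$. On the corresponding range of arguments, $\Phi'\ge u/5$. With $x_u=\Phi^{-1}(u)$, it follows that

$$\Big|s+1-\sum_i\psi_i-x_u\hat\sigma\Big|\le\frac{C(w\sigma+1)}u.$$

Now use the identity

$$\hat\sigma=\sigma+\frac{\hat\sigma^2-\sigma^2}{2\sigma}-\frac{(\hat\sigma-\sigma)^2}{2\sigma}.$$

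The last fraction is at most $1/2$ on $\mathcal G$, and $|x_u|\le1/u\le\sigma$. So the sum of the variables
$$\chi_i=\psi_i+\frac{x_u\psi_i^2}{2\sigma}$$
lies in an interval with a nonrandom center and length at most $C(w\sigma+1)/u$.

The $\chi_i$ are independent and bounded by $3/2$. Their standard deviation is at least half that of $\psi$, because $\operatorname{Var}(\psi^2)\le\mathbb E^*\psi^2$. By the Berry–Esseen theorem, $\sum_{i\in O_j}\chi_i$ falls in a given interval of length $\ell$ with probability at most $C(\ell+1)/\sqrt{v_j'}$. This proves (13).

Finally, $d_0<D\le w$ forces $w>d_0$, and hence $1/\sigma\le200w/u$. Integrating (13) over $\{w>d_0\}$ and using (10),

$$\mathbb P(\mathcal G,\ d_0<D\le5\pi_j)\le\frac{C\,\mathbb Ew}{u^2\sqrt\delta}\le\frac{C\kappa s}{u^2\delta\sigma}\le Cc_0\,u\eta.$$

Add (12). The total is at most $u\eta/1000$ when $C_0$ is large and $c_0$ is then chosen small. ∎

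We will verify (10) through moments. If $Y\ge0$, $t>0$ and $r\ge1$, Markov's inequality shows that $\Delta=(Y-t)_+$ satisfies

$$\mathbb P(\Delta>0)+\mathbb E\Delta/s\le(1+t/s)\big(\|Y\|_r/t\big)^r. \tag{14}$$

In both applications, $\omega$ consists of $\nu_0$ and the $\Gamma_l$.

### 3.4 Arbitrary designs

We use Bernstein's inequality for vectors (Pinelis and Sakhanenko, 1986). Suppose that independent, centered random vectors satisfy $\sum_i\mathbb E|\xi_i|^m\le\frac12m!\,v_0L^{m-2}$ for all integers $m\ge2$. Then
$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v_0+2Lx}\Big).$$

Let $w_i\sim\mathrm{Gamma}(a_i,1)$ with $a_i\le1$, and let $\zeta_i$ be random vectors with $|\zeta_i|\le\ell$, all independent. Since $\mathbb Ew_i^m\le a_i\,m!$, the inequality applies to $\xi_i=w_i\zeta_i-a_i\mathbb E\zeta_i$, with $v_0=8\sum_ia_i\mathbb E|\zeta_i|^2$ and $L=2\ell$. Integrating the tail gives, for $r\ge1$,

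$$\Big\|\,\Big|\sum_i(w_i\zeta_i-a_i\mathbb E\zeta_i)\Big|^2\Big\|_r\le C\Big(r\sum_ia_i\mathbb E|\zeta_i|^2+r^2\ell^2\Big). \tag{15}$$

This also covers integrals against $\nu_0$, because each of its weights is a sum of independent gamma variables with shape at most one. A $\mathrm{Gamma}(a',1)$ variable has $L^r$ norm at most $a'+r$ for integer $r$. Hence

$$\|Y_*\|_r\le2ka+C\big(r+\sqrt{r\alpha_0}\big). \tag{16}$$

The next lemma removes all dependence on the design. Split the sample into three blocks $N_1,N_2,N_3$, possibly empty, whose sizes $n_1,n_2,n_3$ differ by at most one. Read the block indices cyclically. Put

$$D_i=\min(g_i,1)\,W_i^\top W_i,\qquad A_\Gamma=\sum_l\Gamma_lW^{(l)\top}W^{(l)},$$

$$Q_0=b_0^\top A_\Gamma^{-1}b_0,\qquad Q_j=b_j^\top\Big(\sum_{i\in N_{j+1}}D_i+A_\Gamma\Big)^{-1}b_j\quad(j=1,2,3).$$

Each matrix inverted here is at most $A$. So (9) gives

$$Q\le4(Q_0+Q_1+Q_2+Q_3). \tag{17}$$

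For $j\ge1$, the term $Q_j$ does not involve block $N_{j+2}$. The term $Q_0$ does not involve the sample at all.

**Lemma 6.** *Let $r\ge1$ be an integer, let $t\ge r$, and take $a=t+r$ in (7). Then*

$$\|Q_j\|_r\le Crk\quad(j=1,2,3),\qquad\|Q_0\|_r\le\frac{Cr(\alpha_0+r)}t.$$

*Proof.* We first replace the random weights $\Gamma_l$ by the constant $t$. Fix a matrix $D\succeq0$ and a vector $f$. Put $B=D+tA_0$ and $x=B^{-1}f$. For any vector $w$,

$$\begin{aligned}
2w^\top f-w^\top(D+A_\Gamma)w&=\big(2w^\top Dx-w^\top Dw\big)+\sum_l\big(2t\,(W^{(l)}w)^\top W^{(l)}x-\Gamma_l|W^{(l)}w|^2\big)\\
&\le x^\top Dx+\sum_l\frac t{\Gamma_l}\,t\,|W^{(l)}x|^2.
\end{aligned}$$

The maximum of the left side over $w$ is $f^\top(D+A_\Gamma)^{-1}f$. Also
$$\mathbb E(t/\Gamma_l)^r=\frac{t^r}{(a-1)\cdots(a-r)}\le1.$$
Minkowski's inequality in the $\Gamma_l$ now gives

$$\big\|f^\top(D+A_\Gamma)^{-1}f\big\|_r\le x^\top Bx=f^\top B^{-1}f. \tag{18}$$

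By (6), whenever $X\in\mathcal X^*$ and $|V|\le1$,
$$|B^{-1/2}W^\top V|^2\le\operatorname{tr}(WB^{-1}W^\top)\le1/t.$$
Apply (18) conditionally, with $D=0$ and $f=b_0$, and then apply (15). This gives the bound on $Q_0$.

For $j\ge1$, take $D=\sum_{i\in N_{j+1}}D_i$ and $f=b_j$, which are independent. Put $\tau=\operatorname{tr}\big(B^{-1}\mathbb E^*[W^\top W]\big)$. Apply (18), and then (15) conditionally on $B$, to obtain

$$\|Q_j\|_r\le C\big(r\,n_j\|\tau\|_r+r^2/t\big). \tag{19}$$

It remains to bound $\tau$. We use a higher-moment version of an exchangeability argument from the analysis of ridge regression (Mourtada and Rosasco, 2022).

Put $m=n_{j+1}$, and relabel the summands of $D$ as $D_1,\dots,D_m$. Draw $r$ fresh independent copies $D_{m+1},\dots,D_{m+r}$, and let $B_+=B+\sum_{l=1}^rD_{m+l}$. By (6), $B_+\preceq B+rA_0\preceq2B$. Since $\mathbb E\min(g_i,1)\ge1/2$,

$$\mathbb E(\tau/2)^r\le\mathbb E\prod_{l=1}^r\operatorname{tr}(B^{-1}D_{m+l})\le2^r\,\mathbb E\prod_{l=1}^r\operatorname{tr}(B_+^{-1}D_{m+l}).$$

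The $m+r$ numbers $\operatorname{tr}(B_+^{-1}D_i)$ are nonnegative and exchangeable, and their sum is at most $k$. Expand the $r$th power of that sum and keep the terms with distinct indices. There are at least $(m+1)^r$ of them, so the last expectation is at most $k^r/(m+1)^r$.

Thus $\|\tau\|_r\le4k/(m+1)$. Since $n_j\le m+1$ and $t\ge r$, inequality (19) completes the proof. ∎

**Proof of Theorem 1.** Take $\delta=1/3$, and let $\kappa$ be as in Lemma 5. Put $r=\lceil\log(1/\kappa)\rceil$, so that $r\le C\log(1/u)$. Use the prior (7) with $t=\lambda r$ and $a=t+r$, where $\lambda\ge1$ is an absolute constant to be chosen.

Put $Y_0=4Q_0+Y_*$ and $Y_j=4Q_j$ for $j=1,2,3$. If $\alpha_0\ge r$, Lemma 6 and (16) give

$$\|Y_0\|_r\le\frac{C\alpha_0}\lambda+2(\lambda+1)kr+C\sqrt{r\alpha_0},\qquad\|Y_j\|_r\le Ckr.$$

Choose $\lambda$ so that the first term is at most $\alpha_0/100$. Then choose the constant in Theorem 1 so large that $\alpha_0=\alpha-2(\lambda+1)kr$ is at least $5r$, and all four norms are at most $\alpha_0/50$.

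Put $s=\alpha_0/5$ and $\Delta_j=(Y_j-s)_+$. By (14), the left side of (10) is at most $2\cdot10^{-r}\le\kappa$. Each $\Delta_j$ ignores a block of at least $\lfloor n/3\rfloor$ observations. So Lemma 5 applies with $\mathcal E$ empty.

By (17), $Q+Y_*\le4s+\sum_j\Delta_j$. The right side of (8) is therefore at least the quantity $K$ of Lemma 5, and (4) follows. ∎

### 3.5 Designs of small leverage

We use two further inequalities. The first is the moment form of Talagrand's inequality (Boucheron et al., 2005). For independent, centered random vectors, $r\ge2$ and $0<\theta\le1$,

$$\Big\|\,\Big|\sum_i\xi_i\Big|\,\Big\|_r\le(1+\theta)\Big(\sum_i\mathbb E|\xi_i|^2\Big)^{1/2}+C\Big(r\,\lambda_{\max}\Big(\sum_i\mathbb E\xi_i\xi_i^\top\Big)\Big)^{1/2}+\frac{Cr}\theta\Big\|\max_i|\xi_i|\Big\|_r. \tag{20}$$

The second is the matrix Chernoff bound (Tropp, 2012). Take independent positive semidefinite matrices of dimension at most $k$, each of norm at most $L$, whose sum has mean $mI$. For $0<x<1$, the smallest eigenvalue of the sum is below $(1-x)m$ with probability at most $k\exp(-x^2m/(2L))$.

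**Proof of Theorem 2.** Let $\theta\le1/2$ be a small absolute multiple of $\gamma$. Put $\delta=\theta^2$, and let $\kappa$ be as in Lemma 5. Let $r$ be the least positive integer with
$$(1+1/\theta)(1+\theta)^{-r}\le\kappa.$$
Then $\log(1/\kappa)\le r\le C_\theta\log(1/u)$.

Use the prior (7) with $a=1/(2k)$, so that $\alpha_0=\alpha-1$. Choose $J$ so that $n\mathbb E^*[W^\top W]=I$. Then $JJ^\top\preceq(n\Sigma)^{-1}$, and hence $\operatorname{tr}(WW^\top)\le h$ on $\mathcal X^*$.

*The Gram matrix.* Let $\mathcal E$ be the event that $A\succeq(1-\theta)I$ fails. Truncate each $g_i$ at $\log(2/\theta)$, which leaves it with mean $1-\theta/2$. The matrix Chernoff bound gives

$$\mathbb P(\mathcal E)\le k\exp\Big(-\frac{\theta^2}{16\,h\log(2/\theta)}\Big).$$

Since $k\le nh$, this is at most $\kappa/n$ when $c_\gamma$ is small.

*The score.* Let $N_1$ contain $n_1=\lfloor\delta n\rfloor$ indices, and let $N_2$ contain the remaining $n_2$. For $j=1,2$, the summands $\xi_i$ of $b_j$ in (9) satisfy

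$$\sum_i\mathbb E\xi_i\xi_i^\top\preceq n_j\,\mathbb E[g_1^2]\,\mathbb E^*[W^\top W]=\frac{2n_j}nI,\qquad|\xi_i|\le(g_i+1)\sqrt h.$$

The constant 2 in the theorem is the factor $\mathbb Eg_1^2=2$ in this display.

We have $\|\max_i(g_i+1)\|_{2r}\le C(r+\log n)$. For small $c_\gamma$, we also have $rh(r+\log n)^2\le1$. Apply (20) with exponent $2r$ and square the result:

$$\big\||b_j|^2\big\|_r\le(1+\theta)^3\,\frac{2kn_j}n+C_\theta r\qquad(j=1,2).$$

By (15), and again for small $c_\gamma$,

$$\big\||b_0|^2\big\|_r\le Chr(\alpha_0+r)\le\theta^2(\alpha_0+r).$$

*Conclusion.* Outside $\mathcal E$ we have $Q\le|b|^2/(1-\theta)$, and therefore $Q+Y_*\le Y_0+Y_1+Y_2$, where

$$Y_0=\frac8\theta|b_0|^2+Y_*,\qquad Y_1=\frac8\theta|b_1|^2,\qquad Y_2=\frac{1+\theta}{1-\theta}|b_2|^2.$$

Put $t_j=(1+\theta)\|Y_j\|_r$. The bounds above and (16) give

$$t_0+t_1+t_2\le(2+C\theta)k+C\theta\alpha_0+C_\theta r\le(1-\theta)\alpha_0.$$

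The last inequality holds when $\theta/\gamma$ is small and $C_\gamma$ is large.

Put $s=\theta\alpha_0$, which is at least $r$ for large $C_\gamma$. Let $\Delta_j=(Y_j-t_j)_+$ for $j\le2$, and let $\Delta_3=0$. If $t_j=0$, then $\Delta_j=0$. Otherwise $t_j/s\le1/\theta$, so (14) and the choice of $r$ give (10).

The term $\Delta_2$ ignores $N_1$, the term $\Delta_1$ ignores $N_2$, and $\Delta_0$ ignores both. So Lemma 5 applies. The right side of (8) is at least its quantity $K$, and (4) follows. ∎

**Discussion of the conditions**

The inequality in Assumption A was used only to place the imaginary outcomes $X\beta^*\pm\bar\epsilon p$ inside the sample space. Compactness of $\mathcal X$ was used only to ensure that maxima exist. Neither $R$ nor $\mathcal X$ affects the required prior mass, although both affect the length of the interval.

Theorem 1 includes $n<k$ and samples whose design matrix is singular. For a fixed population, $h$ is proportional to $1/n$, so the leverage condition of Theorem 2 holds for all large $n$.

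## 4 Asymptotics

### 4.1 Agreement with the robust interval

**Theorem 3.** *Fix $\alpha>0$, $0<u\le1/2$ and a population on $\mathcal S$ with $\Sigma$ nonsingular. Almost surely, the endpoints of both $I_n$ and $I_n^+$ are*

$$c^\top\hat\beta\ \pm\ \Phi^{-1}(1-u)\sqrt{c^\top\hat{\mathbb V}_nc}\ +\ o(n^{-1/2}).$$

*Proof.* Almost surely, $n^{-1}\sum_iX_i^\top X_i\to\Sigma$, $\hat\beta\to\beta^*$, and $n\hat{\mathbb V}_n$ converges to a matrix $\mathbb V$. Fix such a data sequence.

By Chebyshev's inequality, $A_g/n\to\Sigma$ in posterior probability. As in the usual argument for the Bayesian bootstrap (see Lewis, 2022),

$$\sqrt n(\beta_g-\hat\beta)=(A_g/n)^{-1}\frac1{\sqrt n}\sum_i(g_i-1)X_i^\top\hat\epsilon_i\ \xrightarrow{d}\ \mathcal N(0,\mathbb V).$$

The central limit theorem applies because the vectors $X_i^\top\hat\epsilon_i$ are bounded.

It follows that $Gm_g$ is of order $1/n$ in posterior probability. So both variables $\sqrt n(c^\top\beta_g\pm Gm_g-c^\top\hat\beta)$ converge in law to $\mathcal N(0,c^\top\mathbb Vc)$, and their quantiles converge. By Lemma 1, the posterior quantiles of $\sqrt n\,c^\top(\beta-\hat\beta)$ under every $F\in\mathcal F$ lie between the corresponding quantiles of these two variables. ∎

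### 4.2 Fewer than two imaginary observations per regressor can fail

Least squares can have a bias of order $k/n$ when the mean is nonlinear (see Chang et al., 2023). In the following example the posterior weights double that bias, and the imaginary observations must offset all of it.

**Theorem 4.** *There is a sequence of problems with single-row observations and $k\to\infty$, satisfying Assumption A and $h\log^3n\to0$, with the following property. For every fixed $0<u\le1/2$ and $\gamma\in(0,1]$:*

*(a) if $\alpha\le(2-\gamma)k$, the coverage of $I_n^+$, and hence of $I_n$, tends to zero;*

*(b) if $\alpha\ge(2+\gamma)k$, the coverage of $I_n$ is at least $1-2u$ for all large $k$.*

*Proof.* The example is a randomized experiment with stratum fixed effects. Let $d\to\infty$, and put $k=d+2$, $m=\lceil\sqrt d\rceil$ and $n=4dm$.

A unit belongs to stratum $0$ with probability $1/2$, and to each of the strata $1,\dots,d$ with probability $1/(2d)$. It independently receives a treatment $x=\pm1$, each with probability $1/2$. The outcome is $y=x$ in stratum $0$ and $y=-x$ elsewhere. The regressors are $x$ and the $d+1$ stratum indicators.

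Let $\mathcal X$ be the set of possible rows, let $R=1$, and let $c$ select the coefficient of $x$. Then $\beta^*=0$, Assumption A holds, and $h=(1+2d)/n\le1/m$. Part (b) follows from Theorem 2, applied with $\gamma/2$.

For (a), let $T_j$ be the sum of $g_i$ over stratum $j$, and let $Z_j$ be the sum of $g_ix_i$ over that stratum. All orders in probability refer to the joint law of the data and the weights. Since $m/\log d\to\infty$, Bernstein's inequality and a union bound give

$$\max_j\Big|\frac{T_j}{\mathbb ET_j}-1\Big|=o_P(1),\qquad\rho:=\max_j\frac{|Z_j|}{T_j}=o_P(1).$$

Here $\mathbb ET_0=n/2$, and $\mathbb ET_j=2m$ for $j\ge1$. Removing the stratum means gives

$$c^\top\beta_g=\frac{\sum_ig_ix_iy_i-Z_0^2/T_0+\sum_{j\ge1}Z_j^2/T_j}{\sum_{j\ge0}\big(T_j-Z_j^2/T_j\big)}. \tag{21}$$

The denominator is $n(1+o_P(1))$. The first term of the numerator has mean zero and variance $2n=o(d^2)$. The second is $O_P(1)$.

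For the third term, expand $\sum_{j\ge1}Z_j^2$ over pairs of observations. The diagonal terms sum to $n(1+o_P(1))$, because $\mathbb Eg_i^2=2$ and half of the population lies outside stratum $0$. The off-diagonal terms have mean zero and total variance $O(n^2/d)$. Hence

$$\sum_{j\ge1}\frac{Z_j^2}{T_j}=\frac n{2m}(1+o_P(1))=2d(1+o_P(1)),$$

and $c^\top\beta_g=(2+o_P(1))\,d/n$.

For a row in stratum $j$, the quantity $XA_g^{-1}c$ equals $x-Z_j/T_j$ divided by the denominator in (21). The fitted value at that row satisfies $|X\beta_g|\le\rho+2|c^\top\beta_g|$. So $m_g\le(1+o_P(1))/n$. Also $G\le(2-\gamma)d+o_P(d)$. Therefore

$$\mathbb P\Big(c^\top\beta_g-Gm_g\le\frac{\gamma d}{2n}\Big)\longrightarrow0.$$

By Markov's inequality, with probability tending to one the conditional probability of this event given $\mathbf z$ is below $u$. The lower endpoint of $I_n^+$ is then positive, while $c^\top\beta^*=0$. ∎

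## 5 Discussion

Under Assumption A, a lower or upper bound on a regression coefficient that is credible under every Dirichlet process prior of sufficient mass is also a confidence bound at the same level. The sufficient mass depends only on the number of regressors and the level. The statement covers row sampling and cluster sampling alike. In the second case, an imaginary observation is a whole cluster.

The results have limits. We have not computed the constants in Theorems 1 and 2, and our proofs would give large values. The theorems therefore identify how the prior mass must scale, but they do not certify a particular small value of $\alpha$ for a given study. The sharp coefficient 2 is proved only for small leverage. For arbitrary designs, Theorems 1 and 4 determine the worst-case mass at a fixed level up to a constant factor as $k$ grows. We do not know whether the dependence on $\log(1/u)$ is needed, and we have not treated sampling without replacement.

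The guarantee also requires the analyst to state a range for the data and to report an envelope over priors. Section 1 explains why some tail restriction is necessary and why one Dirichlet process prior is not enough. By Theorem 3, neither requirement lengthens the interval to first order for a fixed population.
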